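\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}
\newcommand\M{\mathcal M}
\newcommand\Ex{\mathbf E}
\newcommand\Prb{\mathbf P}
\newcommand\eproph{\textbf{EPROPH}}
\DeclareMathOperator\cl{cl}

\begin{document}
\title{Non-Adaptive Prophet Inequalities for Intersections of Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prophet inequalities in which the accepted items have to be independent in each of $q$ matroids. Adaptive mechanisms achieve the competitive ratio $O(q)$. We ask what non-adaptive mechanisms achieve when all $q$ matroids come from a class on which they are constant-competitive.

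We show that their losses multiply. For every such class closed under restrictions, direct sums and parallel extensions, the optimal ratio is $(\beta+o(1))^q$, where $\beta$ is defined in terms of single matroids of the class. We have $\beta=4$ for graphic matroids, with parallel edges allowed, and $\beta=k^k/(k-1)^{k-1}$ for $k$-column sparse matroids, $k\ge2$. For minor-closed classes with the same closure properties we prove a dichotomy, with no assumption on representability. The ratio is $O(q)$ if the class omits $M(K_{1,1,m})$ for some $m$, and it is at least $(3/2)^q$ otherwise.
\end{abstract}

\section{Introduction}

In a \emph{prophet inequality problem}, items with independent random values are shown to a \emph{gambler} one at a time. The gambler knows the distributions and has to accept or reject each item on the spot, keeping the accepted set feasible. The benchmark is a \emph{prophet}, who sees all values and takes the best feasible set. If only one item may be accepted, the gambler can secure half of the prophet's expected value~\cite{KS77}, and one fixed threshold is enough for this~\cite{SC84}.

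Kleinberg and Weinberg~\cite{KW12} obtained the same ratio $2$ when the feasible sets are the independent sets of a matroid, and the ratio $4q-2$ for an intersection of $q$ matroids. Their thresholds are \emph{adaptive}: they depend on the items accepted so far. Feldman, Svensson and Zenklusen~\cite{FSZ21} obtained the ratio $O(q)$ with fixed thresholds, but with a \emph{subconstraint} that forbids some feasible sets. Fotakis, Platanos and Tolias~\cite{FPT26} proved a lower bound of $q^{1-o(1)}$ for all mechanisms, already for partition matroids with unit capacities.

A \emph{non-adaptive} mechanism only posts a threshold for each item. It then has to accept every item that passes its threshold and keeps the accepted set feasible. Such mechanisms are not constant-competitive on general matroids~\cite{FSZ21}. Chawla, Goldner, Karlin and Miller~\cite{CGKM20} showed that they are constant-competitive on graphic matroids. Pashkovich and Sayutina~\cite{PS23} extended this to $k$-column sparse, cographic, $\gamma$-sparse and regular matroids. Subject to a structural hypothesis of Geelen, Gerards and Whittle, they also covered all proper minor-closed classes of matroids representable over a prime field. Jiang showed that the optimal ratio lies between $3$ and $8$ for graphic matroids~\cite{Jia26a}, and determined it for laminar matroids~\cite{Jia26b}.

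These results concern a single matroid. For intersections, Gravin and Wang~\cite{GW19} gave a $3$-competitive non-adaptive mechanism for bipartite matchings, and Correa et al.~\cite{CCF23} treated any number of partition matroids. We ask whether the other classes above behave in the same way. \emph{If fixed thresholds work for each of $q$ matroids, how well do they work for the intersection?}

\subsection{Our results}

We begin with the two known results that serve as our points of comparison.

\begin{theorem}[\textbf{Partition Matroids}~\cite{CCF23}]
Intersections of $q$ partition matroids with unit capacities admit a $(q+1)$-competitive non-adaptive mechanism.
\end{theorem}

\begin{theorem}[\textbf{Subconstraints}~\cite{KP26}]\label{thm:sub}
Intersections of $q$ arbitrary matroids admit a $(q+1)$-competitive mechanism that uses fixed thresholds and a fixed subconstraint.
\end{theorem}

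We call a class of matroids \emph{admissible} if it contains a matroid of positive rank and is closed under isomorphisms, restrictions, direct sums and parallel extensions. Let $\rho_q(\M)$ be the optimal competitive ratio of non-adaptive mechanisms on intersections of $q$ matroids from $\M$. All our lower bounds hold for one fixed arrival order that is known to the gambler. Our mechanisms do not need to know the order.

Our main theorem describes the growth of $\rho_q(\M)$ through the \emph{filtering number} $\beta(\M)\in[1,\infty]$. This number is introduced in Definition~\ref{def:filter}, and it refers to only one matroid at a time.

\begin{theorem}[\textbf{Product Theorem}]\label{thm:product}
Let $\M$ be admissible. Then $\rho_q(\M)\ge\beta(\M)^q$ for every $q\ge1$. If $\beta(\M)$ is finite, then for every $\eps>0$ there is $C=C(\M,\eps)$ such that $\rho_q(\M)\le C(\beta(\M)+\eps)^q$ for every $q\ge1$.
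\end{theorem}

We compute the filtering number for three of the families in~\cite{PS23}. For each of them this determines $\rho_q$ up to a factor linear in $q$.

\begin{theorem}[\textbf{Graphic Matroids}]\label{thm:graphic}
For graphic matroids, with parallel edges allowed, we have $4^q\le\rho_q\le6(q+1)4^q$.
\end{theorem}

So without the subconstraint in Theorem~\ref{thm:sub}, the ratio becomes exponential even for graphic matroids.

\begin{theorem}[\textbf{$k$-Column Sparse Matroids}]\label{thm:column}
Let $k\ge2$ and $\beta_k:=k^k/(k-1)^{k-1}$. For $k$-column sparse matroids over any fixed field we have $\beta_k^q\le\rho_q\le3k(q+1)\beta_k^q$.
\end{theorem}

\begin{theorem}[\textbf{$\gamma$-Sparse and Cographic Matroids}]\label{thm:gamma}
Let $\gamma\ge2$ be an integer. For matroids whose simplification is $\gamma$-sparse we have $\gamma^q\le\rho_q\le3(q+1)\gamma^q$. For cographic matroids we have $2^q\le\rho_q\le3(q+1)3^q$.
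\end{theorem}

The case $q=1$ of Theorem~\ref{thm:product} says that $\beta(\M)\le\rho_1(\M)$. Hence a guarantee for single matroids always carries over to intersections.

\begin{corollary}\label{cor:blackbox}
If an admissible class $\M$ has an $\alpha$-competitive non-adaptive mechanism, then $\rho_q(\M)=O((\alpha+\eps)^q)$ for every fixed $\eps>0$.
\end{corollary}

By~\cite{PS23}, this applies to regular matroids with $\alpha=256$. Subject to the structural hypothesis used there, it also applies to every admissible proper minor-closed class of matroids representable over a prime field.

Finally, we determine which admissible minor-closed classes avoid the exponential loss. The \emph{hat} $H_m:=M(K_{1,1,m})$ is the graphic matroid of $m$ triangles sharing one edge. The next theorem needs neither representability nor the structural hypothesis.

\begin{theorem}[\textbf{Minor-Closed Classes}]\label{thm:minor}
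Let $\M$ be admissible and minor-closed.
\begin{enumerate}
\item If $H_m\notin\M$ for some $m\ge2$, then $\rho_q(\M)\le72m^24^m(q+1)$ for every $q$.
\item Otherwise, $\rho_q(\M)\ge(3/2)^q$ for every $q$.
\end{enumerate}
The constant $3/2$ cannot be increased.
\end{theorem}

The bound in the first case covers, for example, laminar matroids, which have no $H_2$-minor~\cite{FO17}. It also covers paving matroids and matroids of outerplanar graphs, which have no $H_3$-minor.

\section{Comparison to known results}

As far as we know, the best previous lower bound in terms of $q$ for the classes in Theorems~\ref{thm:graphic}--\ref{thm:gamma} was the bound $q^{1-o(1)}$ of~\cite{FPT26}. That bound applies to every admissible class, so the first case of Theorem~\ref{thm:minor} is optimal up to a factor $q^{o(1)}$ for fixed $m$.

The upper bounds in Theorems~\ref{thm:product}--\ref{thm:gamma} use known ideas. We combine matroids through a correlation inequality, as is done for contention resolution schemes in~\cite{CVZ14,FSZ21}. For single matroids we use the orientations and random cuts of~\cite{CGKM20,PS23}, with a different bias, and the random independent sets of~\cite{Sot13}. Our contributions are the lower bounds, which show that the resulting products are unavoidable, and the dichotomy.

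The hat is a standard hard instance for greedy rules~\cite{BIKK18,BBSW21}. Jiang~\cite{Jia26a} used hats and recursively nested hats against non-adaptive mechanisms for one graphic matroid, and our examples in Section~\ref{sec:gamma} are of the same kind. The constant $4$ in Theorem~\ref{thm:graphic} reflects the existence of acyclic digraphs whose directed cuts contain at most about a quarter of the arcs~\cite{ABG07}. The multi-scale distribution in Section~\ref{sec:column} is of the type used for ordering problems in~\cite{GHM11}. The sampling step in Claim~\ref{cl:open} is Maurey's empirical method~\cite{Pis81}.

The main difficulty in the lower bound is that the matroids interact. An item rejected by one matroid does not block anything in the others, so the gambler might use one matroid to imitate a subconstraint in another. Claim~\ref{cl:open} rules this out. Our instances are very large, and we do not try to optimize their size. We do not determine the filtering numbers of cographic and regular matroids.

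\section{Preliminaries}

\subsection{Prophet inequality and non-adaptive mechanisms}

An instance consists of matroids $M_1,\dots,M_q$ on a common finite set $E$ of items, and independent non-negative values $X_e$, $e\in E$, with finite means. A set is \emph{feasible} if it is independent in every $M_i$. We write $\eproph$ for the expected maximum value of a feasible set.

From now on every mechanism is non-adaptive. It chooses thresholds $T_e\in\mathbb R\cup\{+\infty\}$, possibly at random, before any value is seen. An item \emph{passes} if $X_e\ge T_e$; as usual, ties may be broken by coins tossed in advance. An item is accepted exactly when it passes and forms a feasible set with the items accepted earlier. A mechanism is \emph{$\alpha$-competitive} if its expected value is at least $\eproph/\alpha$ for every arrival order. Thus $\rho_q(\M)$ is the infimum of all $\alpha$ such that every instance with $M_1,\dots,M_q\in\M$ has an $\alpha$-competitive mechanism.

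\subsection{Matroids}

We follow the terminology of~\cite{Oxl11}. We write $r$ for rank, $\cl$ for closure, and $A+e$, $A-e$ for adding and removing one element. A matroid is \emph{$k$-column sparse} over a field if it is represented by a matrix with at most $k$ nonzero entries per column. It is \emph{$\gamma$-sparse} if $|A|\le\gamma r(A)$ for all sets $A$.

For a vector $x$ let $x(A):=\sum_{e\in A}x_e$. The \emph{matroid polytope} $P_M$ is the convex hull of the indicator vectors of independent sets. It consists of all $x\ge0$ such that $x(A)\le r(A)$ for all $A$. The random set $R(z)$ contains each element $e$ independently with probability $z_e$. For every set $A$ we have
\begin{equation}\label{eq:rank}
\sum_{e\in A}z_e\,\Prb[e\notin\cl(A\cap R(z))]\le\Ex[r(A\cap R(z))]\,.
\end{equation}
Indeed, the term of $e$ is at most the probability that $e$ is a coloop of the restriction to $A\cap R(z)$, and the coloops form an independent set.

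\subsection{Ex-ante relaxation and filters}

Let $x_e$ be the probability that the prophet takes $e$. Then $x\in P_{M_i}$ for every $i$. For $\delta\in(0,1]$, let $t_e$ be a threshold that $e$ passes with probability $\delta x_e$. The mean of $X_e$ on this top quantile is at least its mean on any event of probability $x_e$. So we have the usual ex-ante bound
\begin{equation}\label{eq:exante}
\sum_{e\in E}\Ex\bigl[X_e\cdot\mathbf 1[e\text{ passes }t_e]\bigr]\ge\delta\cdot\eproph\,.
\end{equation}

\begin{definition}\label{def:filter}
Let $\delta\in(0,1]$ and $c>0$. A \emph{$(\delta,c)$-filter} for $x\in P_M$ is a random set $S$, independent of $R(\delta x)$, such that every non-loop $e$ satisfies
\[
\Prb\bigl[e\in S\setminus\cl(S\cap R(\delta x))\bigr]\ge c\,.
\]
The matroid $M$ \emph{has $(\delta,c)$-filters} if there is one for every $x\in P_M$. The \emph{filtering number} $\beta(\M)$ is the infimum of $1/c$ over all pairs $(\delta,c)$ such that every $M\in\M$ has $(\delta,c)$-filters. It is $\infty$ if there is no such pair.
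\end{definition}

For lower bounds we use the dual notion.

\begin{definition}
A \emph{$(\delta,c)$-obstacle} consists of a loopless matroid $M$, a point $x\in P_M$ with positive rational coordinates, and a probability distribution $\mu$ on the ground set, such that every set $S$ satisfies
\[
g(S):=\Ex\bigl[\mu\bigl(S\setminus\cl(S\cap R(\delta x))\bigr)\bigr]\le c\,.
\]
\end{definition}

\begin{lemma}\label{lm:dual}
Let $\M$ be admissible. If $c>1/\beta(\M)$, then $\M$ contains a $(\delta,c)$-obstacle for every $\delta\in(0,1]$. Conversely, if $\M$ contains a $(\delta,c)$-obstacle for every $\delta\in(0,1]$, then $\beta(\M)\ge1/c$.
\end{lemma}

\begin{proof}
If $c>1/\beta(\M)$, then some $M\in\M$ and $x\in P_M$ have no $(\delta,c)$-filter. By the minimax theorem, there is a distribution $\mu$ on the non-loops with $g(S)<c$ for all $S$. Delete the loops. The positive rational points are now dense in $P_M$, and $g(S)$ is continuous in $x$, so a small perturbation of $x$ gives an obstacle. For the converse, note that a $(\delta,c')$-filter $S$ satisfies $\Ex[g(S)]\ge c'$, and so $c'\le c$.
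\end{proof}

\section{Product theorem}

\subsection{Upper bound}

\begin{algorithm}[h]
\caption{A non-adaptive mechanism for an intersection of $q$ matroids}\label{alg:main}
\begin{algorithmic}[1]
\State Let $x$ and $t_e$, $e\in E$, be as in~\eqref{eq:exante}.
\State For each $i\in[q]$, independently draw a $(\delta,c_i)$-filter $S_i$ for $x$ in $M_i$.
\State Set $T_e:=t_e$ if $e\in S_1\cap\dots\cap S_q$, and $T_e:=+\infty$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:upper}
If each $M_i$ has $(\delta,c_i)$-filters, then Algorithm~\ref{alg:main} is $1/(\delta c_1\cdots c_q)$-competitive.
\end{lemma}

\begin{proof}
The set $R$ of items $e$ that pass $t_e$ is distributed as $R(\delta x)$. Fix $e$ with $x_e>0$, and let $G_i$ be the event that $e\in S_i\setminus\cl_{M_i}((S_i\cap R)-e)$. Given $S_1,\dots,S_q$, these events are decreasing in $R$. So Harris' inequality~\cite{Har60} and the independence of the filters give
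\[
\Prb[G_1\cap\dots\cap G_q]\ge\Ex\Bigl[\prod_i\Prb[G_i\mid S_i]\Bigr]=\prod_i\Prb[G_i]\ge\prod_ic_i\,.
\]
The event $G_1\cap\dots\cap G_q$ is independent of $X_e$. All accepted items lie in $R\cap S_1\cap\dots\cap S_q$. Hence, on this event, $e$ is accepted whenever it passes $t_e$, in any arrival order. The lemma follows from~\eqref{eq:exante}.
\end{proof}

Taking $\delta=1/(K(q+1))$ and using $(1+1/q)^q\le3$, we obtain the following.

\begin{corollary}\label{cor:upper}
Let $K,b\ge1$. If every $M\in\M$ has $(\delta,(1-K\delta)/b)$-filters for all $\delta<1/K$, then $\beta(\M)\le b$ and $\rho_q(\M)\le3K(q+1)b^q$.
\end{corollary}

\subsection{Lower bound}

We prove the lower bound in a form that allows the matroids to come from different classes.

\begin{proposition}\label{prop:lower}
Let $\M_1,\dots,\M_q$ be admissible and let $0<\alpha<\prod_i\beta(\M_i)$. There is an instance whose $i$-th matroid lies in $\M_i$, together with a fixed arrival order, on which every mechanism obtains less than $\eproph/\alpha$.
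\end{proposition}

\begin{proof}
Fix numbers $c_i>1/\beta(\M_i)$ with $\prod_ic_i<1/\alpha$, and a small $\eps\in(0,1/q)$.

\emph{Parameters.} We choose obstacles $(M_i,x^i,\mu^i)$, with $M_i\in\M_i$ on a ground set $E_i$, in the order $i=q,q-1,\dots,1$. Given those with larger indices, put
\[
B_i:=\prod_{l>i}\Bigl(x^l(E_l)\max_{e\in E_l}\frac{\mu^l_e}{x^l_e}\Bigr)\ge1,\qquad
\eta_i:=\frac{\eps}{B_i},\qquad\delta_i:=\frac{\eps\eta_i}{2}\,,
\]
and take a $(\delta_i,c_i)$-obstacle from Lemma~\ref{lm:dual}. Then fix an integer $L\ge\max_i1/\eta_i$.

For a sequence $\pi=(e_1,\dots,e_s)\in E_1\times\dots\times E_s$ let $x_\pi:=\prod_lx^l_{e_l}$ and $\mu_\pi:=\prod_l\mu^l_{e_l}$. If $\pi$ has length $i-1$, where $i\in[q]$, let
\[
N_\pi:=N\,x_\pi\prod_{l>i}x^l(E_l)\,.
\]
Here $N$ tends to infinity through values that make all $N_\pi$ integers. All other parameters stay fixed.

\emph{The instance.} A \emph{type} is a sequence $\tau=(e_1,\dots,e_q)$, and $\tau_{<i}$ is its prefix of length $i-1$. The items are all tuples $(t,\tau,j_1,\dots,j_q)$ with $t\in[L]$ and $j_i\in[N_{\tau_{<i}}]$. Such an item is \emph{active} with probability $z_\tau$. It has value $w_\tau$ if it is active and $0$ otherwise, where
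\[
z_\tau:=\frac{\eps Nx_\tau}{L\prod_iN_{\tau_{<i}}},\qquad w_\tau:=\frac{\mu_\tau}{x_\tau}\,.
\]
Items arrive in \emph{rounds} $t=1,\dots,L$, in any fixed order within a round. The expected total value of all items is $V:=\eps N$.

To define the $i$-th matroid, take the direct sum of copies of $M_i$, one for each $\pi$ of length $i-1$ and each $j\in[N_\pi]$. We call its elements $(\pi,j,e)$ \emph{slots}. Replace each slot by the parallel class of all items with $\tau_{<i}=\pi$, $j_i=j$ and $e_i=e$. The resulting matroid $\widehat M_i$ lies in $\M_i$. By the choice of $N_\pi$, the activation probabilities in the slot $(\pi,j,e)$ sum to $\eps x^i_e$, and each round contributes equally to this sum. In particular, the vector $z$ of activation probabilities lies in $\eps P_{\widehat M_i}$.

\begin{claim}\label{cl:prophet}
$\eproph\ge(1-q\eps)V$.
\end{claim}

\begin{proof}
Let $R$ be the set of active items. In $\widehat M_i$ we have $z(\cl(A\cap R))\le\eps|A\cap R|$ for every $A$, so~\eqref{eq:rank} gives $\Ex[r(A\cap R)]\ge(1-\eps)z(A)$. Apply this to the set of items with $w_\tau>s$ and integrate over $s\ge0$. It follows that a maximum-weight independent subset of $R$ in $\widehat M_i$ misses at most $\eps V$ of the weight of $R$ in expectation. The intersection of these $q$ subsets is feasible.
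\end{proof}

Since the order is fixed, we may assume that the thresholds and the tie-breaking are deterministic. Call an item \emph{enabled} if it passes when it is active. It may also pass when it is inactive; the argument allows this. Call an item \emph{$i$-eligible} if it is enabled and, on arrival, it is not spanned by the accepted items in any $\widehat M_l$ with $l\ne i$. Right after an active $i$-eligible item arrives, its slot in $\widehat M_i$ is spanned by the accepted items.

For a slot $(\pi,j,e)$ of $\widehat M_i$, let $\lambda_t(\pi,j,e)\in[0,1]$ be the total activation probability of its $i$-eligible items from the rounds before $t$, divided by $\eps x^i_e$. The slot is \emph{open} in round $t$ if $\lambda_t(\pi,j,e)\ge3\eta_i$ and the slot is not spanned at the start of round $t$. Let $u_t(\pi,e)$ be the fraction of indices $j\in[N_\pi]$ for which it is open.

\begin{claim}\label{cl:open}
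With probability $1-o(1)$, for all $i$, all $t$ and all $\pi$ of length $i-1$ we have
\[
\sum_{e\in E_i}\mu^i_e\,u_t(\pi,e)\le c_i+2\eps\,.
\]
\end{claim}

\begin{proof}
The number of triples $(i,t,\pi)$ does not depend on $N$, so we fix one. Write $n:=N_\pi$, $\eta:=\eta_i$ and $\lambda(j,e):=\lambda_t(\pi,j,e)$.

We first couple the process with independent samples. Give each slot $(\pi,j,e)$ an independent uniform variable $\xi_{j,e}\in[0,1]$. Suppose that an $i$-eligible item of this slot arrives and that no earlier $i$-eligible item of the slot was active. Declare it active if $\xi_{j,e}\le1-\prod(1-z_\tau)$, where the product is over the $i$-eligible items of the slot so far, including this one. Use fresh coins for all other items. Given the past, each item is active with its prescribed probability, so the process has the correct law.

The sets $R_j:=\{e:\xi_{j,e}\le\delta_ix^i_e\}$ are independent copies of $R(\delta_ix^i)$. If $\lambda(j,e)\ge\eta$, then at the start of round $t$ we have $1-\prod(1-z_\tau)\ge1-\exp(-2\delta_ix^i_e)\ge\delta_ix^i_e$. Therefore
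\begin{equation}\label{eq:spanned}
\lambda(j,e)\ge\eta\text{ and }e\in R_j\ \Longrightarrow\ (\pi,j,e)\text{ is spanned at the start of round }t.
\end{equation}

The numbers $\lambda(j,e)$ may depend on the sets $R_j$. We show that, up to a small error, they can form only polynomially many patterns. For $e\in E_i$, partition the items of the slots $(\pi,j,e)$, $j\in[n]$, into \emph{columns}. A column consists of $n$ items that differ only in the coordinate $j_i$. The items of a column are parallel in every $\widehat M_l$ with $l\ne i$, and a spanned slot stays spanned. So the $i$-eligible items of a column that arrive before round $t$ are the enabled items in an initial segment of the column, taken in arrival order.

Let $\mathcal D\subseteq\{0,1\}^n$ consist of the indicator vectors of the enabled items in all initial segments of all these columns. The set $\mathcal D$ is deterministic, and $|\mathcal D|=O(N^q)$. For every outcome and every $e$, the vector $\lambda(\cdot,e)$ is a convex combination of vectors in $\mathcal D$. The coefficient of a column of type $\tau$ is $z_\tau/(\eps x^i_e)$.

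Let $h:=\lceil|E_i|/(\eps\eta^2)\rceil$. Sample $h$ vectors from this convex combination and average them. By Chebyshev's inequality, some such average $v_e$ satisfies $|v_e(j)-\lambda(j,e)|\le\eta$ for all but $\eps n/|E_i|$ indices $j$. Put $S_j:=\{e:v_e(j)\ge2\eta\}$. Then all but $\eps n$ indices $j$ satisfy
\begin{equation}\label{eq:sandwich}
\{e:\lambda(j,e)\ge3\eta\}\subseteq S_j\subseteq\{e:\lambda(j,e)\ge\eta\}\,.
\end{equation}
The sequence $(S_1,\dots,S_n)$ belongs to a deterministic family of at most $|\mathcal D|^{h|E_i|}=N^{O(1)}$ sequences. For a fixed sequence, the obstacle property and Hoeffding's inequality give
\[
\frac1n\sum_{j=1}^n\mu^i\bigl(S_j\setminus\cl_{M_i}(S_j\cap R_j)\bigr)\le c_i+\eps
\]
with probability at least $1-\exp(-2\eps^2n)$. Since $n$ is proportional to $N$, with probability $1-o(1)$ this holds for the whole family. Finally, suppose that $j$ satisfies~\eqref{eq:sandwich} and that $(\pi,j,e)$ is open. Then $e\in S_j\setminus\cl_{M_i}(S_j\cap R_j)$ by~\eqref{eq:spanned}. The other indices $j$ contribute at most $\eps$, which proves the claim.
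\end{proof}

Whether an item is active is independent of whether it can be added to the accepted set on arrival. So the gambler's expected value is $\Ex[W]$, where $W$ is the sum of $z_\tau w_\tau$ over the enabled items that can be added on arrival. We always have $W\le V$. Let us bound $W$ on the event of Claim~\ref{cl:open}.

The items of round $t$ whose $q$ slots are all open contribute at most
\[
\frac VL\sum_{\tau=(e_1,\dots,e_q)}\ \prod_{i=1}^q\mu^i_{e_i}u_t(\tau_{<i},e_i)\le\frac VL\prod_{i=1}^q(c_i+2\eps)\,.
\]
Here we sum over $e_q$ first, then over $e_{q-1}$, and so on.

Every other item counted in $W$ is $i$-eligible for all $i$, and for some $i$ its slot in $\widehat M_i$ has $\lambda_t<3\eta_i$ in the round $t$ of its arrival. In one slot $(\pi,j,e)$, such items have total activation probability at most $(3\eta_i+1/L)\eps x^i_e\le4\eta_i\eps x^i_e$. So the items of this kind for a given $i$ contribute at most
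\[
\sum_{\pi}N_\pi\sum_{e\in E_i}4\eta_i\eps x^i_e\cdot\frac{\mu_\pi\mu^i_e}{x_\pi x^i_e}\prod_{l>i}\max_{f\in E_l}\frac{\mu^l_f}{x^l_f}=4\eta_iB_iV=4\eps V\,.
\]
Altogether, $\Ex[W]\le\bigl(\prod_i(c_i+2\eps)+4q\eps+o(1)\bigr)V$. By Claim~\ref{cl:prophet}, this is less than $\eproph/\alpha$ when $\eps$ is small and $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
The lower bound follows from Proposition~\ref{prop:lower}. For the upper bound, choose $(\delta,c)$ with $1/c\le\beta(\M)+\eps$ such that every $M\in\M$ has $(\delta,c)$-filters. Lemma~\ref{lm:upper} gives the bound with $C=1/\delta$.
\end{proof}

\section{Graphic and $k$-column sparse matroids}\label{sec:column}

Throughout this section $k\ge2$. Note that $1/\beta_k=\max_{0\le a\le1}a(1-a)^{k-1}$, and that the maximum is attained at $a=1/k$.

\begin{lemma}\label{lm:columnfilter}
Every $k$-column sparse matroid has $(\delta,(1-k\delta)/\beta_k)$-filters for all $\delta<1/k$.
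\end{lemma}

\begin{proof}
Let $x\in P_M$. We orient the columns as in~\cite{PS23}. The total mass of $x$ is at most the number of rows, so some row meets columns of total mass at most $k$. Make this row the \emph{head} of these columns, remove the row and the columns, and repeat. In the end every non-loop has a head, and the columns with a given head have mass at most $k$.

Mark each row independently with probability $1/k$. Let $S$ consist of the columns whose head is the only marked row in their support. A non-loop $e$ lies in $S$ with probability at least $1/\beta_k$. Independently, with probability at least $1-k\delta$, no column in $R(\delta x)$ has the same head as $e$. If both events occur, then all columns in $S\cap R(\delta x)$ vanish on the head of $e$, and so they do not span $e$.
\end{proof}

For the obstacles we need a distribution on increasing $k$-tuples. Let the \emph{levels} be the words in $[k]^d$, ordered lexicographically. Choose $s\in\{0,\dots,d-1\}$ and then $u\in[k]^s$ uniformly at random. For each $a\in[k]$, independently choose a uniform level $\ell_a$ that starts with $ua$. We call $(\ell_1,\dots,\ell_k)$ a random \emph{pattern}. Note that $\ell_1<\dots<\ell_k$.

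\begin{lemma}\label{lm:pattern}
Every function $f:[k]^d\to[0,1]$ satisfies
\[
\Ex\Bigl[f(\ell_k)\prod_{a<k}(1-f(\ell_a))\Bigr]\le\frac1{\beta_k}+\frac k{\sqrt d}\,.
\]
\end{lemma}

\begin{proof}
Extend $f$ to shorter words by averaging over their extensions. Given $u$, the expectation equals
\[
f(uk)\prod_{a<k}(1-f(ua))\le f(u)(1-f(u))^{k-1}+\sum_{a=1}^k|f(ua)-f(u)|\,.
\]
Along the prefixes of a uniform level, $f$ is a martingale with values in $[0,1]$. So its $d$ squared increments have total expectation at most $1$. By the Cauchy--Schwarz inequality, the last sum has expectation at most $k/\sqrt d$.
\end{proof}

\begin{lemma}\label{lm:columnobstacle}
For every field, every $\delta\in(0,1]$ and every $c>1/\beta_k$, there is a $(\delta,c)$-obstacle represented over this field by a $0/1$ matrix with $k$ ones per column.
\end{lemma}

\begin{proof}
Choose $d$ and $\eps$ such that $1/\eps$ is an integer and $1/\beta_k+k/\sqrt d+(k+2)\eps\le c$. Let $P$ be the number of possible patterns. For each level $\ell$ take a set $V_\ell$ of $n_\ell$ vertices, where $n_\ell$ is sufficiently large in terms of $k,d,\delta,\eps$ and the sizes of the earlier levels. We identify vertices with unit vectors.

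For each pattern and each $(v_1,\dots,v_k)\in V_{\ell_1}\times\dots\times V_{\ell_k}$, the matroid $M$ has the element $e=v_1+\dots+v_k$. We call $v_k$ its \emph{head} and the other vertices its \emph{tails}, and we put $x_e:=1/(Pn_{\ell_1}\cdots n_{\ell_{k-1}})$. The elements with a given head have mass at most $1$, and elements with distinct heads are linearly independent. So $x\in P_M$. The distribution $\mu$ draws a random pattern and then a uniform element of that pattern.

Fix a set $S$. For a pattern, a position $a<k$ and a vertex $v\in V_{\ell_a}$, let $\Gamma_v\subseteq\prod_{b\ne a}V_{\ell_b}$ be the set of tuples that complete $v$ to an element of $S$. Call $v$ \emph{crowded} if $\Gamma_v$ has density at least $\eps$ for some such pattern and position.

The elements of $S$ with an uncrowded tail have measure at most $k\eps$. The elements whose tails are all crowded and whose head is uncrowded have measure at most $1/\beta_k+k/\sqrt d$. This follows from Lemma~\ref{lm:pattern}, with $f(\ell)$ the fraction of uncrowded vertices in $V_\ell$. It remains to show that the elements with a crowded head contribute at most $2\eps$ to $g(S)$. We may assume that $R(\delta x)\supseteq R'\cup R''$, where $R'$ and $R''$ are independent copies of $R(\delta x/2)$.

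Fix a pattern and a position $a<k$, and consider the vertices $v$ for which $\Gamma_v$ has density at least $\eps$. Call two of them \emph{close} if $\Gamma_v\cap\Gamma_{v'}$ has density at least $\eps^2/2$. There are no $2/\eps$ pairwise non-close vertices, since by inclusion--exclusion the union of their sets would have density greater than $1$. So there are at most $2/\eps$ representatives such that each of the remaining vertices is close to one of them.

Let $v$ and $v'$ be close. For some choice of the other tails, there are at least $\eps^2n_{\ell_k}/2$ heads for which both resulting elements lie in $S$. These pairs of elements are disjoint, and each pair spans $v-v'$. Neither the probability that such a pair lies in $R'$ nor the number of choices of $a,v,v'$ depends on $n_{\ell_k}$. Since $n_{\ell_k}$ is large, with probability at least $1-\eps/P$ the set $S\cap R'$ spans $v-v'$ for all close pairs of this pattern. Hence, with probability at least $1-\eps$, all crowded vertices together span a space of dimension at most $2kP/\eps$ modulo the span of $S\cap R'$.

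Condition on such an $R'$. Fix a pattern, and let $A$ be the set of its elements in $S\setminus R'$ with a crowded head. In $M/(S\cap R')$ the set $A$ has rank at most $b:=2kP/\eps+\sum_{\ell<\ell_k}n_\ell$. Apply~\eqref{eq:rank} to $A$ and $R''$ in this matroid. All elements of the pattern have the same mass, and their total mass is $n_{\ell_k}/P$. So the expected fraction of them that lie in $A$ and remain unspanned is at most $2bP/(\delta n_{\ell_k})\le\eps$. This gives the required bound $2\eps$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:graphic} and~\ref{thm:column}]
The classes in question are admissible. The upper bounds follow from Lemma~\ref{lm:columnfilter} and Corollary~\ref{cor:upper}, since graphic matroids are $2$-column sparse and $\beta_2=4$. The lower bounds follow from Lemmas~\ref{lm:dual} and~\ref{lm:columnobstacle} and Theorem~\ref{thm:product}. For $k=2$ and the field $\mathbb F_2$, the obstacles are graphic.
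\end{proof}

\section{Cographic and $\gamma$-sparse matroids}\label{sec:gamma}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Suppose that the simplification of $M$ is $\gamma$-sparse. Its polytope contains the vector with all coordinates $1/\gamma$, so it has a random independent set containing each element with probability $1/\gamma$. Let $S$ be the union of the corresponding parallel classes of $M$. An element of $S$ is spanned by $S\cap R(\delta x)$ only if $R(\delta x)$ meets its parallel class, which happens with probability at most $\delta$. So $S$ is a $(\delta,(1-\delta)/\gamma)$-filter. Simple cographic matroids are $3$-sparse~\cite{Sot13,PS23}. Both upper bounds now follow from Corollary~\ref{cor:upper}.

For the lower bounds, fix $\delta\in(0,1]$, $\eps\in(0,1/2)$ and an integer $h$. Choose $n$ with $(1-\delta^2/\gamma^2)^{\eps n}\le\eps$. Start with one point at level $0$. For $i<h$, attach $n$ copies of the line $U_{2,\gamma+1}$ to each point of level $i$ by parallel connection. The $\gamma$ new points of each line belong to level $i+1$. The first point together with one new point from each line forms a basis. So the matroid is covered by $\gamma$ bases and is $\gamma$-sparse. Let all coordinates of $x$ be $1/\gamma$, and let $\mu$ draw a uniform level and then a uniform point of it.

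Fix a set $S$. Proceeding from level $h$ to level $0$, call a point \emph{crowded} if at least $\eps n$ of the lines attached to it have two new points, each of which is crowded or in $S$. A crowded point is spanned by its descendants in $S\cap R(\delta x)$ with probability at least $1-\eps$. Indeed, by induction each of the new points in question lies in $S\cap R(\delta x)$ or is spanned by its own descendants in this set with probability at least $\delta/\gamma$. These events are independent, so the choice of $n$ gives the bound.

Let $s_i$ be the fraction of crowded points at level $i$, and let $b_i$ be the fraction that are crowded or in $S$. The definition gives $b_{i+1}\le s_i+\eps+1/\gamma$. Hence
\[
g(S)\le\eps+\frac1{h+1}\sum_{i=0}^h(b_i-s_i)\le\frac1\gamma+2\eps+\frac1{h+1}\,.
\]
By Lemma~\ref{lm:dual}, the filtering number is at least $\gamma$. For $\gamma=2$ these obstacles come from series-parallel graphs, and so they are cographic. Theorem~\ref{thm:product} gives both lower bounds.
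\end{proof}

\section{Minor-closed classes}

The main step towards Theorem~\ref{thm:minor} is a bound on the weighted number of circuits through an element. Fix $m\ge2$ and put $K_m:=24m^24^m$. For a vector $y$ let $y^A:=\prod_{e\in A}y_e$.

\begin{proposition}\label{prop:count}
Let $M$ have no $H_m$-minor, let $x\in P_M$ and let $e$ be a non-loop. Then $\sum_C(x/K_m)^C\le1$, where $C$ ranges over the inclusion-minimal sets that span $e$.
\end{proposition}

\subsection{Preliminaries}

We recognize hats as follows. Suppose that $\{e,a_1,\dots,a_m\}$ is an independent set of size $m+1$, and that each $\{e,a_i,b_i\}$ is a three-element circuit. Then these elements form a copy of $H_m$. Indeed, a subset that contains $e$ or some pair $\{a_i,b_i\}$ has rank one more than the number of pairs that it meets, and every other subset is independent.

Let $M$ and $x$ be as in Proposition~\ref{prop:count}, and let $y:=\delta x$. For an independent set $D$, let $Z(D)$ be the sum of $y^J$ over the independent sets $J$ of $M/D$. Let $\nu_D$ be the distribution that gives each such $J$ the probability $y^J/Z(D)$.

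A \emph{root} is a pair $(D,e)$ such that $e\notin D$ and $D+e$ is independent. If $J$ is independent in $M/D$ and spans $e$ there, let $C_D(e,J)$ be the unique minimal subset of $J$ that spans $e$ in $M/D$. Define
\[
Q(D,e):=\frac1{Z(D+e)}\sum_Jy^J\,,
\]
where the sum is over all such $J$ with $|C_D(e,J)|>|D|$.

Now let $J$ be independent in $M/(D+e)$. An element $b$ \emph{completes} $J$ for the root $(D,e)$ if $e\in\cl(D\cup J+b)$. In this case $J+b$ is independent in $M/D$, and we call $h(b):=|C_D(e,J+b)|$ the \emph{length} of $b$. A set counted in $Q(D,e)$ can be written in this way as $J+b$ in exactly $h(b)$ ways. Therefore
\begin{equation}\label{eq:switch}
Q(D,e)=\Ex_{J\sim\nu_{D+e}}\Biggl[\ \sum_{b\text{ completes }J,\ h(b)>|D|}\frac{y_b}{h(b)}\Biggr]\,.
\end{equation}

\begin{lemma}\label{lm:complete}
Let $(D,e)$ be a root, let $J$ be independent in $M/(D+e)$, and let $k\ge\max\{1,|D|\}$. The set $B$ of elements that complete $J$ with length at most $k$ satisfies $x(B)\le mk$.
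\end{lemma}

\begin{proof}
Let $W\subseteq J$ be the union of the sets $C_D(e,J+b)-b$ over $b\in B$. Take a minimal subfamily of these sets with union $W$. Each of its members has an element that lies in no other member. Suppose that there are at least $m$ members, given by $b_1,\dots,b_m$ and having such elements $a_1,\dots,a_m$. After contracting $D$ and $J\setminus\{a_1,\dots,a_m\}$, each $\{e,a_i,b_i\}$ is a circuit. This gives an $H_m$-minor, a contradiction. So $|W|\le(m-1)(k-1)$. Since $B\subseteq\cl(D\cup W+e)$, we get $x(B)\le|D|+|W|+1\le mk$.
\end{proof}

\subsection{Matroids without a hat}

Lemma~\ref{lm:complete} bounds the contribution of each dyadic range of lengths to~\eqref{eq:switch} by $2m\delta$. However, the number of ranges is unbounded. The next lemma handles all lengths together, by building a hat one triangle at a time.

\begin{lemma}\label{lm:Q}
If $\delta\le\delta_m:=4^{-m}/(8m^2)$, then $Q(D,e)<1$ for every root $(D,e)$.
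\end{lemma}

\begin{proof}
The maximum of $Q$ over all roots is continuous in $\delta$ and vanishes at $\delta=0$. So if the lemma fails, this maximum equals $1$ for some $\delta\le\delta_m$. Fix this $\delta$ and a root $(D,e)$ with $Q(D,e)=1$, and let $M':=M/(D+e)$.

A \emph{link} is a triple $\ell=(C,a,b)$ such that $e\notin C$, the set $C+e$ is a circuit of $M/D$, $|C|>|D|$, and $a,b$ are distinct elements of $C$. Its \emph{length}, \emph{body} and \emph{weight} are
\[
|\ell|:=|C|,\qquad U_\ell:=C-a-b,\qquad\omega_\ell:=\frac{y_ay_b}{|C|(|C|-1)}\,.
\]

Consider links $\ell_i=(C_i,a_i,b_i)$, $i\in[j]$, of non-decreasing lengths. Let $U$ be the union of their bodies and let $A:=\{a_1,\dots,a_j\}$. This sequence is \emph{valid} if the $a_i$ are distinct, lie outside $U$, and $U\cup A$ is independent in $M'$. With a valid sequence we associate the random set $I:=U\cup J$, where $J\sim\nu_{(D+e)\cup U\cup A}$. A link $\ell=(C,a,b)$ is \emph{free} if
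\[
|\ell|\ge|\ell_j|,\qquad U_\ell\subseteq I,\qquad a\notin\cl_{M'}(I\cup A)\,.
\]
The first condition is omitted for $j=0$. The \emph{potential} of the sequence is the expected total weight of the free links.

The empty sequence has potential at least $1-\delta$. Indeed, the map $(I,\ell)\mapsto I+a+b$, for $\ell$ free, produces each set $J$ counted in $Q(D,e)$ exactly $|C|(|C|-1)$ times, where $C=C_D(e,J)$. So the potential accounts for all these sets with $|C|\ge2$. Sets with $|C|=1$ are counted only if $D=\varnothing$, and then they contribute at most $y(\cl(\{e\}))\le\delta$.

\begin{claim}\label{cl:extend}
A valid sequence of $j<m$ links with potential $\phi>0$ can be extended by one link to a valid sequence with potential $\phi'\ge\phi/4-12m^2\delta$.
\end{claim}

\begin{proof}
Let $\Phi$ be the total weight of the free links, and let $\Phi_s$ be the total weight of those of length at least $s$. Then
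\[
\phi^2\le\Ex[\Phi^2]\le2\sum_{\ell'}\omega_{\ell'}\,\Prb[\ell'\text{ is free}]\;\Ex[\Phi_{|\ell'|}\mid\ell'\text{ is free}]\,,
\]
where the sum is over the links that are free with positive probability. Since $\sum_{\ell'}\omega_{\ell'}\Prb[\ell'\text{ is free}]=\phi$, one of them, say $\ell'=(C',a',b')$ of length $s$, satisfies
\begin{equation}\label{eq:half}
\Ex[\Phi_s\mid\ell'\text{ is free}]\ge\phi/2\,.
\end{equation}
Append $\ell'$ to the sequence. The new sequence is valid, and its random set has the law of $I$ conditioned on $\ell'$ being free. We work with this law from now on. Put
\[
U':=U\cup U_{\ell'},\qquad D':=(D+e)\cup U'\cup A,\qquad J:=I\setminus U'\,.
\]
Then $(D',a')$ is a root and $J\sim\nu_{D'+a'}$. Since $|D|<s$ and the sequence has at most $m$ links, each of length at most $s$, we have $|D'+a'|\le(m+1)s$.

Call a link $\ell=(C,a,b)$ \emph{lost} if it is counted in $\Phi_s$ but is not free for the new sequence. For a lost link we have $a\in\cl(D'\cup J+a')\setminus\cl(D'\cup J)$. So $a$ completes $J$ for the root $(D',a')$, with some length $h(a)$. We bound the expected weight of the lost links in two cases.

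\emph{Case 1: $h(a)\le(m+3)|\ell|$.} Fix $I$ and $a$, and put $t_a:=\max\{s,h(a)/(m+3)\}$. The link is determined by $b$, and $b$ completes $I+a$ for the root $(D,e)$ with length $|\ell|\ge t_a$. We apply Lemma~\ref{lm:complete} to the lengths in each range $[2^it_a,2^{i+1}t_a)$ and use $|\ell|(|\ell|-1)\ge|\ell|^2/2$. So these links have total weight at most
\[
y_a\sum_{i\ge0}\frac{2\cdot\delta m2^{i+1}t_a}{(2^it_a)^2}=8m\delta\,\frac{y_a}{t_a}\,.
\]
Now we sum over $a$. By Lemma~\ref{lm:complete} for the root $(D',a')$, the elements with $h(a)\le(m+1)s$ contribute at most $\delta m(m+1)\le1$ to $\sum_ay_a/t_a$. The other elements have $h(a)>|D'|$. By~\eqref{eq:switch}, they contribute at most $(m+3)Q(D',a')\le m+3$ in expectation. So the expected weight lost in this case is at most $8m(m+4)\delta\le24m^2\delta$.

\emph{Case 2: $h(a)>(m+3)|\ell|$.} Fix a link $\ell$ that is lost in this way for some $I$. The set $D'':=(D'+a')\cup U_\ell$ is independent, and $|D''|\le(m+2)|\ell|$. For every such $I$, the unique circuit of $M/D'$ in $J+a+a'$ contains $a$, $a'$ and $h(a)-1$ elements of $J$. Hence $J\setminus U_\ell$ spans $a$ in $M/D''$, and its minimal subset that does so has size at least
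\[
h(a)-1-|U_\ell|>(m+2)|\ell|\ge|D''|\,.
\]
In particular, $(D'',a)$ is a root, and $J\setminus U_\ell$ is counted in $Q(D'',a)$. So the probability that $\ell$ is lost in this way is at most
\[
Q(D'',a)\cdot\frac{y^{U_\ell\setminus U'}\,Z(D''+a)}{Z(D'+a')}\,.
\]
The first factor is at most $1$. The second factor is exactly the probability that $\ell$ is free for the new sequence. So the expected weight lost in this case is at most $\phi'$.

Together with~\eqref{eq:half}, the two cases give $\phi/2\le2\phi'+24m^2\delta$, which proves the claim.
\end{proof}

Apply Claim~\ref{cl:extend} repeatedly, starting from the empty sequence. After $j\le m-1$ steps the potential is at least $4^{-j}(1-\delta)-16m^2\delta$, which is positive because $\delta\le\delta_m$. So we obtain a valid sequence of $m$ links. In $M/(D\cup U)$ the set $\{e,a_1,\dots,a_m\}$ is independent. Moreover, $U+e+a_i$ is independent in $M/D$, and $C_i+e$ is the fundamental circuit of $b_i$ with respect to it. So each $\{e,a_i,b_i\}$ is a circuit of $M/(D\cup U)$. Thus $M$ has an $H_m$-minor, a contradiction.
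\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $\delta:=\delta_m$, so that $1/K_m=\delta/3$. Write $Z_M(y)$ for the sum of $y^J$ over the independent sets of $M$. We first show that
\begin{equation}\label{eq:plant}
Z_M(\delta x)\le3^{|C|}Z_{M/C}(\delta x)
\end{equation}
for every $M$ without an $H_m$-minor, every $x\in P_M$ and every independent set $C$. We use induction on $|C|$, the case $C=\varnothing$ being trivial.

Let $f\in C$. Splitting the independent sets according to whether they span $f$, we get from Lemma~\ref{lm:Q} that
\[
Z_M(\delta x)=(1+Q(\varnothing,f))\,Z_{M/f}(\delta x)\le2Z_{M/f}(\delta x)\,.
\]
Every independent set of $M$ becomes independent in $M/f$ after the removal of at most one element. Hence there is $x'\in P_{M/f}$ with $x'\le x$ and $\sum_{a\ne f}(x_a-x'_a)\le1$. Subsets of independent sets are independent, so expanding the products gives
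\[
Z_{M/f}(\delta x)\le Z_{M/f}(\delta x')\prod_{a\ne f}\bigl(1+\delta(x_a-x'_a)\bigr)\le\exp(\delta)\,Z_{M/f}(\delta x')\,.
\]
By induction, $Z_{M/f}(\delta x')\le3^{|C|-1}Z_{M/C}(\delta x')\le3^{|C|-1}Z_{M/C}(\delta x)$. Since $2\exp(\delta)\le3$, this proves~\eqref{eq:plant}.

An independent set contains at most one minimal set $C$ that spans $e$. Therefore $\sum_C(\delta x)^CZ_{M/C}(\delta x)\le Z_M(\delta x)$. By~\eqref{eq:plant}, we get $\sum_C(\delta x/3)^C\le1$.
\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Suppose that $H_m\notin\M$, and let $M\in\M$, $x\in P_M$ and $\delta<1/K_m$. By the union bound and Proposition~\ref{prop:count}, every non-loop $e$ satisfies
\[
\Prb[e\in\cl(R(\delta x))]\le\sum_C(\delta x)^C\le K_m\delta\,,
\]
because each set $C$ is nonempty. So the whole ground set is a $(\delta,1-K_m\delta)$-filter. Corollary~\ref{cor:upper} gives $\rho_q(\M)\le3K_m(q+1)$.

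Now suppose that $\M$ contains all hats. The hat $H_n$ consists of the common edge $e$ and $n$ pairs $\{a_i,b_i\}$. It is a union of two forests, so we can let all coordinates of $x$ be $1/2$. Let $\mu_e:=1/3$, and give every other edge the measure $1/(3n)$. If $S$ contains at least $\sqrt n$ of the pairs, then $g(S)\le2/3+(1-\delta^2/4)^{\sqrt n}$. Otherwise $g(S)\le\mu(S)\le2/3+1/\sqrt n$. By Lemma~\ref{lm:dual} we have $\beta(\M)\ge3/2$, and Theorem~\ref{thm:product} gives $\rho_q(\M)\ge(3/2)^q$.

Finally, consider the class of matroids in which every component is a loop or a parallel extension of a restriction of a hat. This class is admissible, is minor-closed and contains all hats. We define a filter on a hat, and extend it to parallel classes, restrictions and direct sums. With probability $1/3$ take all edges except $e$. Otherwise take $e$ and one uniformly random edge from each pair. Every edge is taken with probability $2/3$. A taken edge is spanned only if the sample meets its own parallel class or that of the other edge in its pair. So this is a $(\delta,\frac23(1-2\delta))$-filter, and Corollary~\ref{cor:upper} gives $\rho_q\le6(q+1)(3/2)^q$ for this class.
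\end{proof}

\end{document}
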